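\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[New Q-Newton's method Backtracking G]{New Q-Newton's method Backtracking G: the sharp \L ojasiewicz threshold, and random bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truong's algorithm New Q-Newton's method Backtracking G minimises $f:\R^m\to\R$ by Armijo's line search in the direction $-w(x)$, where
$$w(x)=\sum_{i=1}^m\frac{\ip{\nabla f(x)}{e_i}}{\|A(x)e_i\|}e_i,\qquad A(x)=\nabla^2f(x)+\delta\|\nabla f(x)\|^{\tau}Id,$$
and the orthonormal basis $e_1,\ldots,e_m$ is chosen freely at each step. Bounded sequences of iterates were known to converge when the \L ojasiewicz exponent $\mu$ satisfies $\mu(1+\tau)<1$.

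In this paper we weaken this condition to $\mu(1+\tau/2)<1$, and show that the new condition is optimal for every $0<\tau\leq1$, even for a fixed basis. We then show that arbitrarily small random rotations of the bases remove the condition on $\mu$, provided that $\tau\leq1/2$ or that the Hessian is non-zero at a cluster point. Sufficiently random bases also avoid saddle points, including degenerate and non-isolated ones. For systems of polynomial equations this gives a range of $\tau$ which depends on neither the dimension nor the degrees.
\end{abstract}

\maketitle

\section{Introduction}

Let $f:\R^m\to\R$ be a $C^2$ cost function, $m\geq2$. Newton's method is fast near a non-degenerate local minimum of $f$, but globally it may fail to converge, or may converge to a saddle point. New Q-Newton's method \cite{TTNNNH} and its Backtracking version \cite{T1} were designed to repair these defects. This paper is about the general framework into which Truong placed them in \cite{T2}.

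For a real symmetric matrix $A$, let $sp(A)$ and $minsp(A)$ be the largest and the smallest absolute value of an eigenvalue.

\medskip
{\bf New Q-Newton's method Backtracking G} (\cite{T2}, called Algorithm G below). Fix $\tau>0$, $0<\gamma_0\leq1$ and distinct real numbers $\delta_0,\ldots,\delta_m$, and put $\kappa=\frac12\min_{i\neq j}|\delta_i-\delta_j|$. Given $x_k$, let $g_k=\nabla f(x_k)$. If $g_k=0$, the run {\bf stops} and the sequence is constant from then on. Otherwise:

i) Put $A_k=\nabla^2f(x_k)+\delta_j\|g_k\|^\tau Id$, with the least $j$ such that $minsp(A_k)\geq\kappa\|g_k\|^\tau$. (Each eigenvalue of the Hessian rules out at most one $j$.)

ii) Choose an orthonormal basis $E_k=(e_{1,k},\ldots,e_{m,k})$, and put
$$w_k=\sum_{i=1}^m\frac{\ip{g_k}{e_{i,k}}}{\|A_ke_{i,k}\|}e_{i,k},\qquad \widehat{w}_k=\frac{w_k}{\max\{1,\|w_k\|\}}.$$

iii) Put $x_{k+1}=x_k-\gamma\widehat w_k$, where the learning rate $\gamma$ is the largest of $\gamma_0,\gamma_0/3,\gamma_0/9,\ldots$ with $f(x_k-\gamma\widehat w_k)-f(x_k)\leq-\gamma\ip{g_k}{\widehat w_k}/3$.
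\medskip

Eigenbases of $A_k$ give the method of \cite{T1}. A basis fixed once and for all gives the version G2 of \cite{T2}; apart from the regularisation, its scaling is the equilibration preconditioner of \cite{DVB}.

We say that $f$ satisfies the {\bf \L ojasiewicz gradient inequality} at a critical point $x^*$ if, for some $C>0$ and $0<\mu<1$,
$$|f(x)-f(x^*)|^\mu\leq C\|\nabla f(x)\|\quad\text{for all $x$ near $x^*$.}$$
The infimum of these $\mu$ is denoted $\mu(x^*)$. Real analytic functions satisfy the inequality at every critical point \cite{L}. A {\bf generalised saddle point} is a critical point at which the Hessian, invertible or not, has a negative eigenvalue. A sequence has {\bf finite length} if $\sum\|x_{k+1}-x_k\|<\infty$; it then converges.

The following is known for Algorithm G when the critical set may be uncountable. If $\tau<1$ and $\mu(x^*)(1+\tau)<1$ at all critical points, then $\{x_k\}$ converges or $\|x_k\|\to\infty$ \cite[Theorem 1.3]{T2}. The later account \cite[Theorem 1.2]{T3} has the same condition on the exponent. For polynomial systems it allows $\tau\leq\tau_0$, where $\tau_0$ depends on the degrees and is exponentially small in the dimension \cite[Theorem 1.4]{T2}. Avoidance of saddle points is treated in \cite[Theorem 1.1]{T2} for non-degenerate saddle points, almost every initial point, and bases which are eigenbases or $C^1$ functions of $x$.

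Our first two theorems determine how far one can go without restricting the bases. The first one doubles the admissible range of $\tau$.

\begin{theorem}\label{Theorem1}
Let $f$ be $C^2$, let $\tau>0$, and let $\{x_k\}$ be constructed by Algorithm G with any choice of bases. Suppose that $f$ satisfies the \L ojasiewicz gradient inequality at a cluster point $x^*$ of $\{x_k\}$, and that
$$\mu(x^*)(1+\tau/2)<1.$$
Then $\{x_k\}$ has finite length and converges to $x^*$.
\end{theorem}

\begin{theorem}\label{Theorem2}
Let $m=5$, and fix any parameters $\tau,\gamma_0,\delta_0,\ldots,\delta_5$. Let $p\geq3$ be a real number with $(1-1/p)(1+\tau/2)\geq1$. There is a $C^3$ function $f:\R^5\to\R$ with the following properties.

1) $\mu(x^*)=1-1/p$ at every critical point $x^*$.

2) For a non-empty open set of initial points, Algorithm G with the standard basis at every step constructs a bounded sequence which {\bf does not converge}.

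3) If $p$ is an integer, $f$ is a polynomial. If $p$ is even, $f$ is a sum of squares of polynomials of degree at most $p+1$.
\end{theorem}

For $0<\tau\leq1$ we may take $p=1+2/\tau$, and then $\mu(x^*)(1+\tau/2)=1$. So Theorem \ref{Theorem1} is optimal for all these $\tau$, and it fails at the endpoint. By part 3, no $\tau_0>0$ in \cite[Theorem 1.4]{T2} works for all degrees.

The last section of \cite{T2} suggests choosing or perturbing the bases at random. The expectation there is that $\min_i\|A_ke_{i,k}\|/\max_i\|A_ke_{i,k}\|$ will then stay away from $0$. This ratio need not do so: independent uniform bases come arbitrarily close to every basis infinitely often, so its lower limit is $0$ along an infinite run whose limiting Hessian is singular and non-zero. We show that randomisation nevertheless gives convergence.

\medskip
{\bf Random bases.} Changing the sign of a basis vector does not change $w_k$, so we view $E_k$ as an element of $SO(m)$, with Haar probability measure $\nu$. Let $(\F_k)$ be a filtration such that $E_k$ is $\F_{k+1}$-measurable. In order to keep fast local convergence, we permit (but do not require) a {\bf Newton step}, that is, an eigenbasis of $A_k$, whenever all eigenvalues of $A_k$ are at least $1/\log(3+\|g_k\|^{-1})$. The decision to make such a step is $\F_k$-measurable. All other steps are {\bf random steps}. For these we consider two conditions, where $K\geq1$ is a constant and $Z\subset SO(m)$ is any Borel set:

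(R1) $\PP(E_k\in Z\mid\F_k)\leq K\nu(Z)$;

(R2) $\PP(E_k\in Z\mid\F_k)\geq \nu(Z)/K$.
\medskip

Condition (R1) holds if one takes any basis, chosen in any way from the past, and applies an independent rotation which is uniform in a fixed, arbitrarily small neighbourhood of $Id$.

\begin{theorem}\label{Theorem3}
Let $f$ be $C^2$ and satisfy the \L ojasiewicz gradient inequality at every critical point. Assume (R1). For every $x_0$ the following hold almost surely.

1) (Any $\tau>0$.) If $\{x_k\}$ has a cluster point at which the Hessian is not the zero matrix, then $\{x_k\}$ has finite length.

2) If $\nabla^2f$ is locally Lipschitz and $\tau\leq1/2$, then either $\|x_k\|\to\infty$, or $\{x_k\}$ has finite length and converges to a critical point.
\end{theorem}

\begin{theorem}\label{Theorem4}
Let $f$ be $C^2$, with at most countably many critical {\bf values}. Assume (R1) and (R2).

1) (Any $\tau>0$.) For {\bf every} $x_0$, almost surely, a run which does not stop does not converge to a generalised saddle point $x^*$ at which $(\nabla^2f(x^*))^2$ is not a multiple of $Id$.

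2) If $\nabla^2f$ is locally Lipschitz, $\tau<1$ and $\delta_0\neq0$, the same holds for all generalised saddle points.

3) Let $f$ be $C^3$. For all but countably many $\gamma_0$ there is a set $\mathcal A\subset\R^m$ of Lebesgue measure $0$ such that, if $x_0\notin\mathcal A$, then almost surely the run does not stop at a generalised saddle point.
\end{theorem}

Under the \L ojasiewicz gradient inequality, $f$ is locally constant on its critical set, and so has at most countably many critical values. Theorems \ref{Theorem3} and \ref{Theorem4} therefore combine into the next statement.

\begin{theorem}\label{Theorem5}
Let $f$ be real analytic, for example $f=|P_1|^2+\ldots+|P_N|^2$ for polynomials $P_i$ of any degrees in any number of real or complex variables. Assume $\tau\leq1/2$, $\delta_0\neq0$, (R1) and (R2). Then for every $x_0$, almost surely, either

i) $\|x_k\|\to\infty$, or

ii) $\{x_k\}$ converges to a critical point $x_\infty$, and $\nabla^2f(x_\infty)$ is positive semi-definite unless $x_\infty$ is reached in finitely many steps.

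For all but countably many $\gamma_0$ and almost every $x_0$, the exception in ii) can be omitted.
\end{theorem}

We compare with work on other algorithms. Phat and Tran \cite{PT} prove convergence under \L ojasiewicz-type conditions for methods which switch between Newton and gradient directions. Our Newton steps are a switch of the same kind, but our other directions can be almost orthogonal to the gradient. Simpson and Becker \cite{SB} obtain second order guarantees for a relative of New Q-Newton's method by adding explicit steps of negative curvature. Avoidance of saddle points by noise goes back to Pemantle \cite{P}, who assumes that the noise does not degenerate at the saddle point; here it vanishes with the gradient. Degenerate noise is handled in \cite{CLL,CLL2} for randomised coordinate descent, and in \cite{QMMZ} for step sizes tending to $0$ and a random initial point. These results do not cover Algorithm G, which has a line search, and whose preconditioner is unbounded near a degenerate saddle point.

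The proof of Theorem \ref{Theorem1} is short: it inserts a classical Kantorovich-type angle bound into the length argument of \L ojasiewicz, in the discrete form of \cite{AMA}. The example in Theorem \ref{Theorem2} is modelled on van der Pol's relaxation oscillator. Part 3 of Theorem \ref{Theorem4} adapts the generic step size argument of Mu\c{s}at and Boumal \cite{MB}.

Section \ref{Section2} contains the proofs. Section \ref{Section3} discusses the assumptions, what remains open, and the implementation.

\section{Proofs of main results}\label{Section2}

We write
$$s_k=x_k-x_{k+1},\quad \Delta_k=f(x_k)-f(x_{k+1}),\quad \Lambda_k=sp(A_k),\quad a_k=\min_i\|A_ke_{i,k}\|.$$
The letters $c,C$ denote positive constants which may change from line to line.

\begin{lemma}\label{Lemma1}
For any choice of bases the following hold, where $g_k\neq0$ in 1) and 2).

1) We have $\kappa\|g_k\|^\tau\leq a_k\leq\Lambda_k$, $\|s_k\|\leq\|w_k\|\leq\|g_k\|/a_k$, and
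\begin{equation}\label{angle}
\Delta_k\geq\tfrac13(a_k/\Lambda_k)^{1/2}\|g_k\|\,\|s_k\|.
\end{equation}

2) For each $L>0$ there is $\gamma(L)>0$, depending only on $L$, $m$ and the parameters, with the following property. If $\|w_k\|\leq1$ and $\|\nabla^2f(y)-\nabla^2f(x_k)\|\leq La_k$ for all $y\in[x_k,x_k-w_k]$, then the learning rate is at least $\gamma(L)$, and $\Delta_k\geq\gamma(L)\|g_k\|^2/(3\Lambda_k)$.

3) (\cite[Theorem 1.1]{T2}) Every cluster point of $\{x_k\}$ is a critical point.

4) Suppose that the run does not stop and has a cluster point $x^*$. Then $f_k:=f(x_k)-f(x^*)>0$, and $\sum\Delta_kf_k^{-\theta}<\infty$ for $0<\theta<1$. If $\sum_{x_k\in U}\|s_k\|<\infty$ for some neighbourhood $U$ of $x^*$, then $\{x_k\}$ has finite length.
\end{lemma}

\begin{proof}
In 1) and 2) we drop the index $k$, and put $d_i=\|Ae_i\|$, $\omega_i=\ip{w}{e_i}$.

1) The first inequalities follow from the definitions. Moreover, $\ip gw=\sum\ip g{e_i}^2/d_i=\sum d_i\omega_i^2$, so
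\begin{equation}\label{two}
\ip gw\geq\|g\|^2/\Lambda,\qquad\ip gw\geq a\|w\|^2.
\end{equation}
Take the geometric mean and use Armijo's condition $\Delta\geq\ip gs/3$.

2) By symmetry of $A$, $|\ip{Ae_i}{e_j}|\leq\min\{d_i,d_j\}\leq\sqrt{d_id_j}$. Hence $|\ip{Aw}w|\leq(\sum\sqrt{d_i}|\omega_i|)^2\leq m\ip gw$. With \eqref{two} we get $\ip{\nabla^2f(y)w}w\leq L'\ip gw$ on the segment, where $L'=m+L+\max_j|\delta_j|/\kappa$. By Taylor's formula, Armijo's condition holds for all $\gamma\leq\min\{1,4/(3L')\}$. Take $\gamma(L)=\min\{\gamma_0,4/(9L')\}$ and use \eqref{two} again.

3) Suppose a subsequence tends to a non-critical point $x^*$. Along it, $\Lambda_k$ and $\|w_k\|$ are bounded, so $\ip{g_k}{\widehat w_k}\geq c$ by \eqref{two}. Since $\|\widehat w_k\|\leq1$, Taylor's formula bounds the learning rates below. Thus $\Delta_k\geq c$ along the subsequence, although $f(x_k)$ decreases to $f(x^*)$.

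4) The sequence $f_k$ decreases strictly to $0$, and $\Delta_kf_k^{-\theta}\leq\int_{f_{k+1}}^{f_k}t^{-\theta}dt$. For the last claim, let $B(x^*,2r)\subset U$, and choose $n$ with $\|x_n-x^*\|<r$ and $\sum_{k\geq n,\,x_k\in U}\|s_k\|<r$. By induction, $x_k\in U$ for all $k\geq n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem1}]
We may assume that the run does not stop. Choose $\mu$ with $\theta=\mu(1+\tau/2)<1$ such that the \L ojasiewicz inequality holds with exponent $\mu$ on a ball $U$ around $x^*$. For $x_k\in U$ we have $\Lambda_k\leq C$, so \eqref{angle} gives
$$\Delta_k\geq c\|g_k\|^{1+\tau/2}\|s_k\|\geq cf_k^\theta\|s_k\|.$$
Part 4 of Lemma \ref{Lemma1} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem2}]
The hypothesis on $p$ says that $(p-1)\tau\geq2$. We use coordinates $(t,y_1,y_2,z_1,z_2)$. Put
$$b_1(t)=\frac{t^4}4-\frac{t^2}2+t+2=\Big(\frac{t^2}2-1\Big)^2+\frac{(t+1)^2}2+\frac12,\qquad q_1(t)=1+t+t^2,$$
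and $b_2(t)=b_1(-t)$, $q_2(t)=q_1(-t)$. These four polynomials are positive. Let $\varphi(y)=y^p$ if $p$ is an integer, and $\varphi(y)=|y|^p$ otherwise. For a constant $M\geq1$, to be chosen in Step 2, define
$$f=\sum_{i=1}^2b_i(t)\big(\varphi(y_i)+Mq_i(t)^{p-2}z_i^2\big).$$
Part 3 can be read off from these formulas. The critical set is the line $\{y=z=0\}$. Near any of its points, $|f|\leq C(\|y\|^p+\|z\|^2)$ and $\|\nabla f\|\geq c(\|y\|^{p-1}+\|z\|)$. So the exponent $1-1/p$ is admissible, and moving in the $y_1$-direction shows that no smaller one is. This proves part 1.

We prove part 2 for the fixed basis
$$\partial_t,\qquad e_i^\pm=(\partial_{y_i}\pm\partial_{z_i})/\sqrt2\quad(i=1,2),$$
which an orthogonal change of coordinates turns into the standard one. For $y_1,y_2>0$ write $y_1=re^u$, $y_2=re^{-u}$, and let
$$\Omega=\{|t|<3,\ |u|<3,\ 0<r<r_0,\ \|z\|<r^p\}.$$
Here $r_0\leq1/M$ is small, and is chosen last. In what follows, $c$, $C$ and the constants in $O(\cdot)$ do not depend on $M$. The symbol $o(\cdot)$ refers to $r\to0$ with $M$ fixed, and is uniform in the other variables and in the learning rate $\gamma\in(0,1]$. Define
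$$D(t,u)=t-t^3-\tanh(pu),\qquad G(t,u)=\Big(\frac{e^{-u}}{q_2(t)}\Big)^{p-2}-\Big(\frac{e^u}{q_1(t)}\Big)^{p-2}.$$
The function $G$ has the sign of $h(t)-u$, where $h=\frac12\log(q_1/q_2)$. Note that $\tanh h(t)=t/(1+t^2)$, so $|h|<1$.

\smallskip
{\bf Step 1: one iteration in $\Omega$.} On $\Omega$, both $\nabla f$ and $\nabla^2f\,\partial_t$ are $O(r^{p-1})$. The $y_i$-component of $A\partial_t$ is $pb_i'(t)y_i^{p-1}$, and $b_1'-b_2'=2$. Since $p\geq3$ and $(p-1)\tau\geq2$, it follows that
$$cr^{p-1}\leq\|A\partial_t\|\leq Cr^2.$$
Also $f_t=-(y_1^p+y_2^p)D+O(r^{2p-1})$.

Next put $d^\pm=\|Ae_i^\pm\|$. We have $A\partial_{y_i}=o(1)$ and $A\partial_{z_i}=f_{z_iz_i}\partial_{z_i}+o(1)$, with $f_{z_iz_i}=2Mb_iq_i^{p-2}$. Hence $d^\pm=(1+o(1))f_{z_iz_i}/\sqrt2$. Moreover,
$$(d^+)^2-(d^-)^2=2\ip{A\partial_{y_i}}{A\partial_{z_i}}=2f_{ty_i}f_{tz_i}=o(|z_i|).$$
The $y_i$- and $z_i$-components of $w$ are $Sf_{y_i}+Rf_{z_i}$ and $Rf_{y_i}+Sf_{z_i}$, where
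$$S=\frac1{2d^+}+\frac1{2d^-}=\frac{\sqrt2+o(1)}{f_{z_iz_i}},\qquad R=\frac1{2d^+}-\frac1{2d^-}=o(|z_i|).$$
Altogether $w=o(1)$, so $\widehat w=w$. Marking the next iterate by a tilde, we obtain
$$\log\tilde y_i=\log y_i-\frac{\gamma p}{\sqrt2M}\Big(\frac{y_i}{q_i(t)}\Big)^{p-2}(1+o(1)),\qquad \tilde z_i=\big(1-\gamma(\sqrt2+o(1))\big)z_i.$$
Put $\epsilon=\gamma pr^{p-2}/(2\sqrt2M)$ and $\alpha=\gamma(y_1^p+y_2^p)/\|A\partial_t\|$. Then
\begin{equation}\label{planar}
\tilde t=t+\alpha D+o(\epsilon),\qquad\tilde u=u+\epsilon(G+o(1)),\qquad0<\log(r/\tilde r)\leq C\epsilon,
\end{equation}
and
\begin{equation}\label{fast}
c_0M\epsilon\leq\alpha\leq Cr,
\end{equation}
with $c_0>0$ independent of $M$.

For small $r_0$ the set $\Omega$ is invariant. Indeed, $r$ decreases, and $t,u$ change by $o(1)$. For $2\leq|t|\leq3$, $D$ is bounded away from $0$ and has the sign of $-t$. For $2\leq|u|\leq3$, $G$ is bounded away from $0$ and has the sign of $-u$. Finally, $\|\tilde z\|\leq(1-\gamma/2)\|z\|$ because $\sqrt2+1/2<2$, whereas $\tilde r^p=(1-o(\gamma))r^p$.

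So a run starting in $\Omega$ is bounded and never stops. Its cluster points are critical, hence $r_k\to0$. By \eqref{planar} and \eqref{fast},
\begin{equation}\label{infinite}
\sum\epsilon_k=\sum\alpha_k=\infty.
\end{equation}

{\bf Step 2: the point $(t,u)=(0,0)$ repels.} Let $W=D^2+u^2$. Near the origin, $(D,u)$ are coordinates, and $G=2(p-2)(t-u)+O(W)$. Therefore
$$G\,\partial_uW=4(p-2)\big((p-1)u+D\big)(u-pD)+O(W^{3/2})\geq u^2-C_0D^2$$
near the origin, with $C_0$ depending only on $p$; we used $4(p-2)(p-1)\geq8$. Fix $M$ with $c_0M\geq C_0+1$.

The compact neighbourhoods $N_\rho=\{|t|\leq1/3,\ W\leq\rho\}$ shrink to the origin as $\rho\to0$. Fix $\rho$ so that $|t|<1/4$ and the last inequality hold on $N_{2\rho}$. Since $\partial_tD\geq1/2$ for $|t|\leq1/3$, on $N_{2\rho}$ we have $|D(t+\alpha D,u)|\geq(1+\alpha/2)|D(t,u)|$. Thus \eqref{planar} and \eqref{fast} give
$$W(\tilde t,\tilde u)-W(t,u)\geq\alpha D^2+\epsilon\big(G\,\partial_uW+o(1)\big)\geq\epsilon\big(W+o(1)\big).$$
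If $r_0$ is small, this is positive on $N_{2\rho}\setminus N_\rho$, and no single step leads from outside $N_{2\rho}$ into $N_\rho$. Hence a run starting in the non-empty open set $\Omega\cap\{(t,u)\notin N_\rho\}$ has $(t_k,u_k)\notin N_\rho$ for all $k$.

\smallskip
{\bf Step 3: such a run does not converge.} Suppose that $t_k\to t^*$, and let $\eta>0$. By \eqref{planar}, if $k$ is large and $|u_k-h(t^*)|\geq\eta$, then $u_k$ moves towards $h(t^*)$ by at least $c(\eta)\epsilon_k$. The steps tend to $0$, so \eqref{infinite} gives $u_k\to h(t^*)$. If $D(t^*,h(t^*))\neq0$, then \eqref{planar}--\eqref{infinite} make $t_k$ unbounded. Hence $D(t^*,h(t^*))=0$. But $D(t,h(t))$ is odd, and it is negative for $t>0$ because
$$\tanh(ph(t))>\frac t{1+t^2}>t-t^3.$$
So $t^*=0$ and $(t_k,u_k)\to(0,0)$, contradicting Step 2.
\end{proof}

For random bases we use two probabilistic facts. The first is L\'evy's extension of the Borel--Cantelli lemma \cite[Chapter VII]{D}: if the $X_k\geq0$ are uniformly bounded and $X_k$ is $\F_{k+1}$-measurable, then almost surely $\sum X_k$ and $\sum\EE(X_k\mid\F_k)$ are both finite or both infinite.

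The second is that, under (R1), at every random step
\begin{equation}\label{tail}
\PP(a_k\leq\xi\Lambda_k\mid\F_k)\leq K_1\xi\qquad(\xi>0),
\end{equation}
with $K_1=K_1(K,m)\geq1$. Indeed, $\|A_ke\|\geq\Lambda_k|\ip ve|$ for a suitable unit eigenvector $v$ of $A_k$, and a uniform unit vector $e$ satisfies $|\ip ve|\leq\xi$ with probability at most $C\xi$.

\begin{proof}[Proof of Theorem \ref{Theorem3}]
Let $x^*$ be a critical point, and assume either that (a) $\nabla^2f(x^*)\neq0$, or that (b) the hypotheses of part 2 hold. We find an open ball $U$ around $x^*$ such that, almost surely, a run with a cluster point in $U$ has finite length. This suffices, since cluster points are critical and countably many such balls cover the critical points in question.

Take $U$ on which $|f-f(x^*)|^\mu\leq C\|\nabla f\|$ and $\|\nabla f\|\leq1$. Fix $0<\eta\leq1/2$ with $\mu(1+\eta)<1$. Consider a random step with $x_k\in U$. By \eqref{tail}, the event $B_k=\{a_k>\Lambda_k/(2K_1)\}$ has conditional probability at least $1/2$. If $U$ is small, then
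\begin{equation}\label{good}
\Delta_k\geq c\|g_k\|^2/\Lambda_k\quad\text{on }B_k.
\end{equation}
In case (a) this is because $a_k\geq c$ on $B_k$, so that $w_k$ is small and part 2 of Lemma \ref{Lemma1} applies with $L=1$. In case (b) we have $a_k\geq\kappa\|g_k\|^{1/2}$, so $\|w_k\|\leq\|g_k\|^{1/2}/\kappa\leq a_k/\kappa^2$, and the lemma applies because the Hessian is Lipschitz.

Let $Y_k=\|g_k\|^{1-\eta}/\Lambda_k$ at random steps with $x_k\in U$, and $Y_k=0$ otherwise. The $Y_k$ are $\F_k$-measurable, and they are uniformly bounded in both cases. Since $1\leq\Lambda_k/a_k\leq\Lambda_k/(\kappa\|g_k\|^\tau)$, integrating \eqref{tail} gives, at these steps,
\begin{equation}\label{mean}
\EE(\|s_k\|\mid\F_k)\leq\frac{\|g_k\|}{\Lambda_k}\Big(1+K_1\log\frac{\Lambda_k}{\kappa\|g_k\|^\tau}\Big)\leq CY_k.
\end{equation}

Now consider the event that the run does not stop and has a cluster point in $U$. That point is critical, so the value of $f$ there is $f(x^*)$. By part 4 of Lemma \ref{Lemma1},
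\begin{equation}\label{sum}
\sum_{x_k\in U}\Delta_k\|g_k\|^{-1-\eta}<\infty.
\end{equation}
By \eqref{good}, $\sum Y_k1_{B_k}<\infty$. L\'evy's lemma gives $\sum Y_k<\infty$, almost surely on our event. By \eqref{mean} and L\'evy's lemma again, the random steps starting in $U$ have finite total length.

At a Newton step starting in $U$ we have $a_k/\Lambda_k\geq c/\log(3+\|g_k\|^{-1})\geq c\|g_k\|^{2\eta}$. By \eqref{angle} and \eqref{sum}, these steps also have finite total length. We conclude by part 4 of Lemma \ref{Lemma1}.
\end{proof}

To leave a saddle point we steer the run with some special bases.

\begin{lemma}\label{Lemma2}
Let $B$ be a symmetric matrix which is not a multiple of $Id$.

1) There is an orthonormal basis with $\ip{Be_i}{e_i}=\operatorname{tr}B/m$ for all $i$.

2) Every unit vector $e$ is the first vector of an orthonormal basis $E(e)$ in which $\ip{Be_i}{e_i}$ equals $\chi(e)=(\operatorname{tr}B-\ip{Be}e)/(m-1)$ for all $i\geq2$. For $e$ in a dense open subset of the sphere, $\ip{Be}e$ and $\chi(e)$ are non-zero and distinct.
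\end{lemma}

\begin{proof}
Part 1 is classical and holds for every symmetric matrix: choose $e_1$ by the intermediate value theorem, and use induction on $e_1^\perp$. Applying it on $e^\perp$ gives $E(e)$. The last claim holds because $\ip{Be}e$ is a non-constant analytic function on the sphere, and only three of its values have to be avoided.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem4}]
1) Let $x^*$ be a generalised saddle point such that $H=\nabla^2f(x^*)$ has non-scalar square, and put $f_k=f(x_k)-f(x^*)$. For an open ball $U$ around $x^*$ and an integer $k_0\geq0$, let
$$\sigma=\inf\{k\geq k_0:\ x_k\notin U,\text{ or }g_k=0,\text{ or }f_k\leq0\}.$$
We will find $U$ such that, for every $k_0$,
\begin{equation}\label{goal}
\PP(\sigma=\infty\text{ and }f_k\to0)=0.
\end{equation}
Then almost surely no run converges, without stopping, to a point of $U\cap\{f=f(x^*)\}$. On each critical level, countably many such balls cover the saddle points in question. There are countably many critical levels, so part 1 follows.

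Let $v$ be a unit vector with $Hv=-\lambda v$, $\lambda>0$. Let $P_0$ be the orthogonal projection onto $\ker H$, let $H^\dagger$ be the pseudo-inverse of $H$, and put
$$V(g)=-\tfrac12\ip{H^\dagger g}g,\qquad\text{so that }|V(g)|\leq C_1\|g\|^2.$$
Near $x^*$ the matrix $A_k$ has a negative eigenvalue, so all steps are random. Also $\|H\|/2\leq\Lambda_k\leq2\|H\|$ there.

Call step $k$ {\bf $\beta$-regular} if $a_k\geq\beta$. Fix $\beta>0$. If $x_k$ is close enough to $x^*$, depending on $\beta$, then by Lemma \ref{Lemma1} a $\beta$-regular step satisfies
\begin{equation}\label{reg1}
s_k=\gamma w_k\text{ with }\gamma(1)\leq\gamma\leq1,\qquad\|s_k\|\leq\|g_k\|/\beta,\qquad\Delta_k\geq3c_1\|g_k\|^2.
\end{equation}
The constant $c_1=\gamma(1)/(18\|H\|)$ does not depend on $\beta$. By Taylor's formula, $\Delta_k=\ip{g_k}{s_k}-\frac12\ip{Hs_k}{s_k}+o(\|g_k\|^2)$ and
\begin{equation}\label{reg2}
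g_{k+1}=g_k-Hs_k+o(\|g_k\|),
\end{equation}
uniformly over $\beta$-regular steps as $x_k\to x^*$. Since $H^\dagger H=Id-P_0$, we deduce
\begin{equation}\label{reg3}
V(g_{k+1})-V(g_k)=\Delta_k-\ip{P_0g_k}{s_k}+o(\|g_k\|^2).
\end{equation}

{\bf Step 1: an expanding cone.} Put $q=1+c_1/C_1$. By \eqref{tail} we can fix $\beta$ such that each step near $x^*$ is $\beta$-regular with conditional probability at least $q^{-1/4}$. Let $\varepsilon=c_1\beta/\sqrt{C_1}$ and
$$\mathcal C=\{g\neq0:\ \|P_0g\|^2\leq\varepsilon^2V(g)\}.$$
Suppose that $U$ is small, $x_k\in U$, $g_k\in\mathcal C$, and step $k$ is $\beta$-regular. Then $|\ip{P_0g_k}{s_k}|\leq c_1\|g_k\|^2$, and \eqref{reg1}--\eqref{reg3} give
$$V(g_{k+1})\geq V(g_k)+c_1\|g_k\|^2,\qquad\|P_0g_{k+1}\|^2\leq\|P_0g_k\|^2+\varepsilon^2c_1\|g_k\|^2.$$
Therefore
\begin{equation}\label{cone}
g_{k+1}\in\mathcal C,\qquad V(g_{k+1})\geq qV(g_k).
\end{equation}

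{\bf Step 2: entering the cone.} We claim that there are $N$ and $p_0>0$ such that, for small $U$, the following holds. If $x_k\in U$ and $g_k\neq0$, then for some $\F_k$-measurable $n\leq N$,
\begin{equation}\label{enter}
\PP\big(g_{k+n}\in\mathcal C,\ V(g_{k+n})\geq\|g_k\|^2\ \big|\ \F_k\big)\geq p_0.
\end{equation}
By compactness of the sphere, it is enough to prove this when $g_k/\|g_k\|$ lies in a small neighbourhood of a given unit vector $\zeta$.

For a basis $E$ with all $He_i\neq0$, put $T_E=\sum_ie_ie_i^T/\|He_i\|$. Apply Lemma \ref{Lemma2} to $B=H^2$. Part 1 gives a basis $E''$ with $T_{E''}=Id/d$, $d>0$. If $\ip\zeta v\neq0$, let $E'=E''$. If $\ip\zeta v=0$, let $E'=E(e)$ for a generic $e$, so that
$$\ip{T_{E'}\zeta}v=\big(\|He\|^{-1}-\chi(e)^{-1/2}\big)\ip\zeta e\ip ve\neq0.$$
Put $T_0=T_{E'}$ and $T_j=T_{E''}$ for $j\geq1$. Call $z_0=\zeta,z_1,\ldots,z_n$ a model orbit if, for some numbers $t_j\in[\gamma(1),1]$,
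$$z_{j+1}=z_j-t_jHT_jz_j,\qquad V(z_{j+1})-V(z_j)\geq3c_1\|z_j\|^2-t_j\ip{P_0z_j}{T_jz_j}.$$
By the choice of $E'$, $|\ip{z_1}v|$ is bounded away from $0$ over all model orbits, and $z_1$ is bounded. For $j\geq1$ we have $P_0z_j=P_0\zeta$, and
$$|\ip{z_{j+1}}v|\geq\Big(1+\frac{\gamma(1)\lambda}d\Big)|\ip{z_j}v|,\qquad V(z_{j+1})-V(z_j)\geq3c_1\ip{z_j}v^2-\frac1d.$$
So no $z_j$ vanishes, and we can fix $n$ such that $V(z_n)\geq2+2\varepsilon^{-2}$ for every model orbit.

Consider any sequence of $n$-step pieces of runs in which the starting point $x_k$ tends to $x^*$, the vector $g_k/\|g_k\|$ tends to $\zeta$, and the $n$ bases tend to $E',E'',\ldots,E''$. Pass to a subsequence along which the learning rates converge. By induction on $j$, the steps are eventually $\beta'$-regular for a fixed $\beta'>0$, and by \eqref{reg1}--\eqref{reg3} the vectors $g_{k+j}/\|g_k\|$ converge to a model orbit. Consequently
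$$V(g_{k+n})\geq(1+2\varepsilon^{-2})\|g_k\|^2,\qquad\|P_0g_{k+n}\|^2\leq2\|g_k\|^2$$
whenever the starting point, the direction and the bases lie in suitable fixed neighbourhoods of $x^*$, $\zeta$ and $E',E'',\ldots,E''$. By (R2), the bases do so with conditional probability bounded below. This proves \eqref{enter}.

\smallskip
{\bf Step 3: counting the chances to escape.} An irregular step may throw the gradient out of $\mathcal C$, so we do not get a probability of escape which is bounded below. We compare it instead with the relative decrease of $f_k$.

For $k_0\leq k<\sigma$, put $\rho_k=\min\{1,\|g_k\|^2/f_k\}$. Let $l=l_k\geq0$ be the least integer with $(3c_1/C_1)q^l\rho_k\geq1$. Then $\rho_k\leq Cq^{-l_k}$. With conditional probability at least $p_0q^{-(l+1)/4}$, the event in \eqref{enter} occurs and each of the next $l+1$ steps made before time $\sigma$ is $\beta$-regular. In that case $\sigma\leq k+n+l+1$. For otherwise \eqref{reg1} and \eqref{cone} would give
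$$f_k>\Delta_{k+n+l}\geq\frac{3c_1}{C_1}V(g_{k+n+l})\geq\frac{3c_1}{C_1}q^l\|g_k\|^2\geq f_k.$$
So the event $Z_k=\{\sigma\leq k+N+l_k+1\}$ has $\PP(Z_k\mid\F_k)\geq c\rho_k^{1/4}$. On $Z_k$ we have $\sigma<\infty$ and $\rho_k\leq Cq^{-(\sigma-k)}$. Hence
\begin{equation}\label{count}
\EE\sum_{k_0\leq k<\sigma}\rho_k^{1/2}\leq C\,\EE\sum_{k_0\leq k<\sigma}\rho_k^{1/4}1_{Z_k}\leq C\sum_{j\geq1}q^{-j/4}<\infty.
\end{equation}

For $k_0\leq k<\sigma$, let $X_k=\min\{1,\Delta_k/f_k\}$. Since $\|s_k\|\leq1$ and $a_k\leq2\|H\|$, every such step, regular or not, satisfies
$$\Delta_k\leq\|g_k\|\|s_k\|+C\|s_k\|^2\leq C\|g_k\|^2/a_k^2.$$
Thus $X_k\leq C\rho_k/a_k^2$, and by \eqref{tail},
$$\EE(X_k\mid\F_k)\leq\int_0^1\PP\big(a_k\leq(C\rho_k/t)^{1/2}\mid\F_k\big)\,dt\leq C\rho_k^{1/2}.$$
By \eqref{count}, $\sum_{k_0\leq k<\sigma}X_k<\infty$ almost surely. If $\sigma=\infty$, then $X_k<1$ and $f_{k+1}=(1-X_k)f_k$ for all $k\geq k_0$, so $\lim f_k>0$. This proves \eqref{goal}.

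\medskip
2) It remains to treat a generalised saddle point $x^*$ with $H^2=\lambda^2Id$, $\lambda>0$. Such points are non-degenerate, so there are at most countably many, and we may fix one. Consider a run which converges to $x^*$ without stopping. Then $f(x_k)>f(x^*)$, so $H\neq-\lambda Id$, and hence $H$ is not scalar. Let $P$ be the orthogonal projection onto its negative eigenspace. Put
$$\zeta_k=g_k/\|g_k\|,\qquad S_E=\sum_i\ip{He_i}{e_i}e_ie_i^T.$$
For large $k$ the steps are random, $\|x_k-x^*\|\leq C\|g_k\|$, and $A_k=H+\delta_0\|g_k\|^\tau Id+O(\|g_k\|)$. Since $\tau<1$, expanding $\|A_ke_{i,k}\|^{-1}$ gives
$$\lambda w_k=g_k-\delta_0\lambda^{-2}\|g_k\|^{1+\tau}\big(S_{E_k}\zeta_k+o(1)\big).$$
By Taylor's formula, $f(x_k-\gamma_0w_k)-f(x_k)\leq-(\frac12+o(1))\gamma_0\ip{g_k}{w_k}$, so the learning rate is $\gamma_0$. Therefore $g_{k+1}=g_k-\gamma_0Hw_k+O(\|g_k\|^2)$, and with $b=-\gamma_0\delta_0/\lambda^2\neq0$,
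\begin{equation}\label{forward}
Pg_{k+1}=(1+\gamma_0)Pg_k+\|g_k\|^{1+\tau}\big(bPS_{E_k}\zeta_k+o(1)\big).
\end{equation}
For large $k$ and $j\geq k$ we have $c\|g_j\|^2\leq\Delta_j\leq f(x_k)-f(x^*)\leq C\|g_k\|^2$. So $\|g_j\|\leq C_2\|g_k\|$, with a non-random constant $C_2$. Solving \eqref{forward} backwards gives
\begin{equation}\label{backward}
Pg_{k+1}=-\sum_{j\geq1}(1+\gamma_0)^{-j}\|g_{k+j}\|^{1+\tau}\big(bPS_{E_{k+j}}\zeta_{k+j}+o(1)\big).
\end{equation}
In particular $P\zeta_k\to0$.

Apply Lemma \ref{Lemma2} to $B=H$. It gives a basis $E''$ for which $S_{E''}$ is scalar, and
$$S_{E(e)}-S_{E''}=\big(\ip{He}e-\chi(e)\big)\big(ee^T-Id/m\big).$$
Let $v$ be a unit vector in the range of $P$, and $\zeta$ any unit vector. The function $\ip ve\ip\zeta e-\ip v\zeta/m$ is non-zero for some unit vector $e$: take $e\perp v$ if $\ip v\zeta\neq0$, and $e=(v+\zeta)/\sqrt2$ otherwise. So the map $E\mapsto bPS_E\zeta$ is not constant. By compactness, its image has diameter at least $6\eta$, for some $\eta>0$ independent of $\zeta$. By uniform continuity, for every $y\in\R^m$ the set
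$$\mathcal E(y,\zeta)=\{E:\ \|y+bPS_E\zeta\|\geq2\eta\}$$
contains a ball of a fixed radius in $SO(m)$.

Put $y_k=(1+\gamma_0)Pg_k/\|g_k\|^{1+\tau}$. If $E_k\in\mathcal E(y_k,\zeta_k)$, then \eqref{forward} gives
$$\|Pg_{k+1}\|\geq(2\eta-o(1))\|g_k\|^{1+\tau}.$$
On the other hand, $PS_{E''}\zeta_j\to0$. By \eqref{backward}, there are a non-random $N$ and a non-random neighbourhood $\mathcal E''$ of $E''$ such that, for large $k$, the condition $E_{k+1},\ldots,E_{k+N}\in\mathcal E''$ implies
$$\|Pg_{k+1}\|\leq\eta\|g_k\|^{1+\tau}.$$

For an arbitrary run, let $J_k$ be the event that each random step among $k,\ldots,k+N$ has its basis in the set just prescribed for it. We have shown that a run converging to $x^*$ without stopping belongs to only finitely many $J_k$. But $\PP(J_k\mid\F_k)\geq c$ by (R2). By L\'evy's lemma along the multiples of $N+1$, almost surely infinitely many $J_k$ occur. This proves part 2.

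\medskip
3) The set $\mathcal A_0$ of generalised saddle points is Lebesgue null, since near each of its points it lies in a $C^1$ hypersurface $\{\partial_if=0\}$. Every step has the form $x\mapsto x-\gamma_03^{-l}\Phi(x,E)$, where $\Phi$ belongs to a finite list of $C^1$ maps defined on open subsets of $\R^m\times SO(m)$. There is one map for each $\delta_j$, each kind of step, and each case of the normalisation; for a Newton step, $w_k=A_k^{-1}g_k$.

For given $\Phi$ and $(x,E)$, at most $m$ numbers $\gamma$ satisfy $\det(Id-\gamma D_x\Phi(x,E))=0$. So for all but countably many $\gamma$, this equation defines a null set of pairs $(x,E)$. Discard the countably many $\gamma_0$ for which some $\gamma_03^{-l}$ is exceptional. Then each map $(x,E)\mapsto(x-\gamma_03^{-l}\Phi(x,E),E)$ is a local diffeomorphism outside a null set, and so preimages of null sets are null.

Let $\mathcal A_{n+1}$ be the set of $x$ such that, for some $\Phi$ and $l$,
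$$\nu\{E:\ x-\gamma_03^{-l}\Phi(x,E)\in\mathcal A_n\}>0.$$
By Fubini's theorem and induction, $\mathcal A=\bigcup_n\mathcal A_n$ is null. By (R1), if $x_k\notin\mathcal A$ then almost surely $x_{k+1}\notin\mathcal A$. So a run starting outside $\mathcal A$ almost surely never meets $\mathcal A_0$.
\end{proof}

\section{Feasibility}\label{Section3}

{\bf The assumptions:}

The hypotheses of Theorem \ref{Theorem5} on $\tau$, $\delta_0$ and the bases are under the user's control, and require no knowledge of $f$. By Theorem \ref{Theorem2}, some hypothesis on the bases is necessary, however small $\tau$ is.

The hypothesis on critical values in Theorem \ref{Theorem4} holds for Morse functions, for functions with countably many critical points, and under the \L ojasiewicz gradient inequality. These are the classes for which \cite{T2} studies global convergence.

The condition $\delta_0\neq0$ cannot be dropped from part 2 of Theorem \ref{Theorem4}. Take $f(x,y)=x^2-y^2$, $\delta_0=0$ and $\gamma_0<1$. For small $x\neq0$, the run from $(x,0)$ is $((1-\gamma_0)^kx,0)$, whatever the bases.

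Two questions remain open. We do not know whether part 2 of Theorem \ref{Theorem3} holds for $\tau>1/2$. A counterexample would need $\nabla^2f(x^*)=0$ and $\mu(x^*)(1+\tau/2)\geq1$ at every cluster point $x^*$. Also, for $\tau>1$ we have shown that Theorem \ref{Theorem1} cannot be improved only among exponents $\mu\geq2/3$.

{\bf Implementation:}

Gram--Schmidt orthonormalisation of a matrix with independent standard Gaussian entries, followed by a change of sign if necessary, gives (R1) and (R2) with $K=1$. To stay close to a preferred basis with high probability, one can instead rotate it by independent samples from a fixed continuous positive density on $SO(m)$ concentrated near $Id$. Both conditions then hold for some $K$.

Suppose that $\nabla^2f$ is locally Lipschitz, $\gamma_0=1$, and Newton steps are made whenever they are permitted. Near a non-degenerate local minimum the iteration is then $x_{k+1}=x_k-(\nabla^2f(x_k)+\delta_0\|g_k\|^\tau Id)^{-1}g_k$, which converges with order at least $\min\{2,1+\tau\}$. Thus the randomisation leaves the local rate of the eigenbasis version unchanged.

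\end{document}
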